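\documentclass[letterpaper,10pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\thesection}{\Roman{section}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\nH}[1]{\|#1\|_{\calH^1}}

\title{\bf Multi-agent deployment under a delayed leader measurement:\\
the optimal decay rate of proportional feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast a ring of first-order agents can be deployed onto a
closed curve by the proportional law of Wei, Fridman, Selivanov and Johansson,
in which one leader broadcasts its position error. The broadcast reaches all
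agents with a common delay that varies arbitrarily in $[0,\tau_M]$. We prove
that gains guaranteeing the decay rate $\delta$ exist if and only if
$\delta\tau_M\le\kappa$, where $\kappa\approx0.629$ solves an explicit
equation. Whenever this holds, the gain $K=\delta$ suffices, together with any
diffusion coefficient that suffices without delay. The result covers the heat
equation model and every ring of $N\ge3$ agents. Our conditions recover every
rate certified by the matrix inequalities of those authors, which we show to
be infeasible for $\delta\tau_M\ge1/2$. If each agent has its own delay, every
rate below $\kappa/\tau_M$ is still achieved with an explicit diffusion
coefficient independent of $N$.
\end{abstract}

\section{Introduction}\label{s:intro}

A large group of agents coupled to their nearest neighbors behaves much like a
continuum. It can therefore be described by one partial differential equation
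(PDE), and the resulting design conditions do not grow with the size of the
group \cite{FerrariTrecate2006,Frihauf2011,Meurer2011,Qi2015}. When
measurements pass through a network, such conditions are usually only
sufficient. If they fail, one cannot tell whether the specification is too
demanding or the analysis too coarse.

This paper settles that question for the deployment scheme of Wei, Fridman,
Selivanov and Johansson \cite{WFSJ}. The agents form a ring and correct their
displacements from their neighbors with a gain $a$. One leader measures its own
distance from the target and broadcasts it. Every agent feeds this signal back
with a gain $K$, after a delay $\tau(t)\in[0,\tau_M]$. Theorem~4 of \cite{WFSJ}
gives linear matrix inequalities (LMIs) that imply a decay rate $\delta$. It
shows that they can be satisfied when $a$ is large enough and $\tau_M$ is small
enough.

Related work falls into two groups. The first concerns deployment. The
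Lyapunov approach of \cite{WFSJ} was developed in \cite{WFJ2019}, carried over
to nonlinear agents on open curves in \cite{Terushkin2021}, and to agents that
sense one neighbor in \cite{Selivanov2022}. These works also give sufficient
conditions. The second group concerns the equation
$\dot\xi(t)=-K\xi(t-\tau(t))$, which governs rigid translations of the
formation. Its stability threshold $K\tau_M=3/2$ goes back to Myshkis, Lillo
and Yorke \cite{Myshkis,Lillo,Yorke}; measurable delays are treated in
\cite{SB}. For $K\tau_M\le1/e$ its fundamental solution is positive
\cite[Lemma~3.3]{BBD}, which immediately gives the rate $K$. Further
exponential estimates for variable delays are derived in \cite{BB2020}. For a
\emph{constant} delay the exact rate is known \cite{Malygina,MK}. Moradian and
Kia \cite{MK} study the constant delays that do not reduce the rate, which for
this equation are those with $K\tau$ up to about $0.633$. To our knowledge, the
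best rate that can be guaranteed against all time-varying delays has not been
determined, even for the scalar equation.

Our main contribution is to find this rate. For the law of \cite{WFSJ} with a
common delay varying arbitrarily in $[0,\tau_M]$, the rate $\delta$ can be
guaranteed by some gains if and only if $\delta\tau_M\le\kappa$. Here
$\kappa\approx0.629$ is the only root in $[5/8,\ln2]$ of
\begin{equation}\label{e:kappa}
(1-e^{-\kappa})\bigl(1+\sqrt{2\kappa-1}\bigr)e^{1-\sqrt{2\kappa-1}}
=1+e^{-3\kappa}.
\end{equation}
For $K\tau_M\le\kappa$ the guaranteed rates are exactly those of the system
without delay, for every $a>0$. No larger $K$ reaches the rate
$\kappa/\tau_M$. For such larger gains we give bounds on the rate but not its
exact value. We prove that our conditions contain the LMI conditions of
\cite{WFSJ} for all gains, and that those LMIs force $\delta\tau_M<1/2$.
Finally, when the delays differ between agents, all rates below
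$\kappa/\tau_M$ remain achievable if $a$ exceeds an explicit bound.

Two ingredients of the proofs are classical. One is the splitting into average
and disagreement used in consensus theory, e.g., \cite{BFT}. The other is the
method of estimating a solution on both sides of a zero
\cite{Myshkis,Lillo,Yorke,SB}. We carry out the latter with an exponential
weight, and we follow the solution past its extremum, where the weighted
amplitude is still growing. The estimate is exact when the weight equals the
gain, because an interval of zero delay then resets the history without
changing the weighted amplitude.

Section~\ref{s:prelim} contains the scalar inequalities, and
Section~\ref{s:problem} describes the model. The main theorem and the
comparison with \cite{WFSJ} are in Section~\ref{s:main}. Agent-dependent delays
are treated in Section~\ref{s:hetero}. Section~\ref{s:example} gives an example
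and Section~\ref{s:conclusion} concludes.

\textbf{Notations.} We write $r^+=\max\{r,0\}$ and use $|\cdot|$ for the
Euclidean norm. Differential equations and inequalities in time are understood
almost everywhere. The letter $e$ always denotes Euler's number.

\section{Preliminaries}\label{s:prelim}

In this section the delay bound is $1$, the gain is $k$ and the rate is $d$.
For $k\ge5/8$ and $0<d\le\min\{k,1\}$, define $X$ by
\begin{equation}\label{e:X}
X(t)=e^{-dt}\quad(t\le0),\qquad \dot X(t)=-kX(t-1)\quad(t>0).
\end{equation}
If $k\ge1$, then $X(1)\le1-k\le0$. If $5/8\le k<1$, then
\[
X(2)=1-k-k\int_0^1\bigl(1-k(1-s)\bigr)X(s-1)\,ds\le1-2k+\tfrac12k^2<0 .
\]
In both cases $X$ has a first zero $\theta>0$, and
\begin{equation}\label{e:theta}
k(\theta-1)^+<1 .
\end{equation}
The profiles of $X$ before and after this zero are
\[
P(u)=e^{d\theta}X(\theta-u)\quad(u\ge0),\qquad
U(t)=-e^{d\theta}X(\theta+t)=k\int_0^tP(1-u)\,du\quad(0\le t\le1).
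\]
Since $X$ decreases up to $\theta$, we have $\dot X\le-dX$ on $(0,\theta)$.
Hence $P$ is increasing, $P(0)=0$, and
\begin{equation}\label{e:P}
P(u)\le e^{du}\ \text{ with equality for }u\ge\theta,\qquad
P'(u)=kP(u+1)\ \text{ for }0<u<\theta .
\end{equation}
Consequently $U$ is increasing and concave, with $U(0)=0$. Put
\begin{equation}\label{e:Gamma}
\Gamma(d,k)=\max_{0\le s\le1}\;e^{d(1+s)}\Bigl(U(1)-d\int_0^sU(u)\,du\Bigr).
\end{equation}
The next lemma takes the place of Halanay's inequality in \cite{WFSJ}.

\begin{lemma}\label{l:key}
Let $k\ge5/8$, $0<d\le\min\{k,1\}$ and $\Gamma(d,k)\le1$. Let
$\xi\colon\R\to\R$ be locally Lipschitz, with $\xi(t)=1$ for $t\le0$. Suppose
that both $\zeta=\xi$ and $\zeta=-\xi$ satisfy
\begin{align}
\dot\zeta(t)&\le k\max_{[t-1,t]}(-\zeta)^+
&&\text{for a.e. }t,\label{e:A}\\
\dot\zeta(t)&\le-d\min_{[t-1,t]}\zeta
&&\text{for a.e. $t>1$ such that $\zeta>0$ on $[t-1,t]$}.\label{e:B}
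\end{align}
Then $|\xi(t)|\le e^{-d(t-1)}$ for all $t$.
\end{lemma}

\begin{proof}
As long as $\xi$ has had no zero, it is nonincreasing by \eqref{e:A}, and
\eqref{e:B} gives $\dot\xi\le-d\xi$ for $t>1$. So the bound holds up to the
first zero, and everywhere if there is no zero.

Suppose the bound fails, and let $t_0$ be the infimum of the times at which it
fails. Since $\xi(t_0)\ne0$, it fails at some $t_1>t_0$ such that $\xi$ has no
zero in $[t_0,t_1]$. By the first paragraph there is a last zero $T>0$ before
$t_0$. Put $b=t_1-T$ and $\zeta(t)=\pm e^{d(T-1)}\xi(T+t)$. For the appropriate
sign, $\zeta$ satisfies \eqref{e:A}, \eqref{e:B} and
\[
\zeta(0)=0,\qquad|\zeta(t)|\le e^{-dt}\ \ (t\le0),\qquad
\zeta>0\text{ on }(0,b],\qquad\zeta(b)>e^{-db}.
\]
We reach a contradiction by showing that $\zeta(b)\le\Gamma(d,k)e^{-db}$.

\emph{Step 1: before the zero.} Let $p(u)=-\zeta(-u)$ for $u\ge0$. Then
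$p(0)=0$, $p(u)\le e^{du}$, and $p'(u)\le k\max_{[u,u+1]}p^+$ by \eqref{e:A}.
Let $\rho=\max_{[0,\theta]}(p-P)\ge0$. By \eqref{e:P} we have $p\le P+\rho$ on
$[0,\infty)$, and for $0<u<\theta$
\[
p'(u)\le
\begin{cases}
k\bigl(P(u+1)+\rho\bigr)=P'(u)+k\rho,&u<\theta-1,\\
ke^{d(u+1)}=P'(u),&u\ge\theta-1 .
\end{cases}
\]
Integration gives $\rho\le k(\theta-1)^+\rho$. By \eqref{e:theta}, $\rho=0$, so
$p\le P$ on $[0,\infty)$.

\emph{Step 2: the first unit of time after the zero.} By Step~1 and
\eqref{e:A},
\begin{equation}\label{e:rise}
\dot\zeta(t)\le kP(1-t)=\dot U(t),\qquad0<t<\min\{1,b\}.
\end{equation}
If $b\le1$, then $e^{db}\zeta(b)\le e^dU(1)\le\Gamma(d,k)$, as required.

\emph{Step 3: later times.} Let $b>1$. By \eqref{e:A}, $\zeta$ is nonincreasing
on $[1,b]$. By \eqref{e:rise}, $U-\zeta$ is nondecreasing on $[0,1]$. Thus
$\varepsilon:=U(1)-\zeta(1)\ge0$ and
\begin{equation}\label{e:lower}
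\zeta\ge U-\varepsilon\quad\text{on }[0,1].
\end{equation}
Let $t_2$ be the first $t\in[1,\min\{2,b\}]$ with
$\zeta(t)\le U(t-1)-\varepsilon$, and let $t_2=b$ if there is none. If $b\ge2$,
then $t=2$ has this property, because $\zeta(2)\le\zeta(1)$. Hence
$s:=t_2-1\in[0,1]$.

For $1<t<t_2$, \eqref{e:lower} and the definition of $t_2$ give
$\min_{[t-1,t]}\zeta\ge U(t-1)-\varepsilon$. Integrating \eqref{e:B} and using
$ds\le1$, we get
\[
\zeta(t_2)\le U(1)-d\int_0^sU(u)\,du-\varepsilon(1-ds)
\le\Gamma(d,k)e^{-dt_2}.
\]
If $t_2=b$, we are done. Otherwise \eqref{e:lower} gives
$\zeta\ge U(t_2-1)-\varepsilon\ge\zeta(t_2)$ on $[t_2-1,1]$. Therefore
$\min_{[t-1,t]}\zeta=\zeta(t)$ for $t_2\le t\le b$. On this interval
\eqref{e:B} reads $\dot\zeta\le-d\zeta$, so $\zeta(b)\le\Gamma(d,k)e^{-db}$.
\end{proof}

We now evaluate $\Gamma$. For $k\in[5/8,\ln2]$ put
\[
q=\sqrt{2k-1}\in[\tfrac12,1),\qquad J(k)=(1-e^{-k})(1+q)e^{1-q}-1 .
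\]
Equation \eqref{e:kappa} then reads $e^{3\kappa}J(\kappa)=1$. Let
$\psi(\ell)=\ell^2/2$ for $0\le\ell\le1$ and $\psi(\ell)=\ell-1/2$ for
$\ell\ge1$.

\begin{lemma}\label{l:Gamma}
\begin{enumerate}
\item[(i)] For $k\ge5/8$ and $0<d\le\min\{k,1\}$,
\begin{equation}\label{e:simple}
\Gamma(d,k)\le e^{3d/2}\psi(ke^d)\le\tfrac12k^2e^{7d/2}.
\end{equation}
\item[(ii)] The function $e^{-k}J(k)$ is strictly increasing on $[5/8,\ln2]$.
Equation \eqref{e:kappa} has exactly one root in this interval, and
$0.625<\kappa<0.63$.
\item[(iii)] Let $d=k\in[\kappa,\ln2]$ and $t_*=2+(1-q)/k$. Then $t_*\le3$ and
\[
\Gamma(k,k)=-e^{kt_*}X(t_*)=e^{3k}J(k).
\]
In particular, $\Gamma(\kappa,\kappa)=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{e:P}, $P\le e^d$ and $P'\le ke^{2d}$ on $[0,1]$. With
$\ell=ke^d$ this yields
$U(1)\le\ell\int_0^1\min\{1,\ell u\}\,du=\psi(\ell)\le\ell^2/2$. Concavity
gives $U(u)\ge uU(1)$. So the expression maximized in \eqref{e:Gamma} is at
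most
\[
U(1)e^{d(1+s)}(1-ds^2/2)\le U(1)e^{d(1+s-s^2/2)}\le U(1)e^{3d/2}.
\]

(ii) The derivative of $q$ with respect to $k$ is $1/q$. Using $e^{-k}\ge1/2$
and $q\ge1/2$, we find
\[
J'(k)-J(k)=1+e^{1-q}\bigl[e^{-k}(3+2q)-2-q\bigr]\ge1-\tfrac12e^{1/2}>0 .
\]
Thus the equation $e^{-k}J(k)=e^{-4k}$ has an increasing left side and a
decreasing right side. Finally, $e^{3k}J(k)$ equals $0.973\ldots$ at $k=0.625$
and $1.006\ldots$ at $k=0.63$.

(iii) Let $c=e^k-1$. For $0\le v\le k$, three integrations of \eqref{e:X} give
\begin{align*}
X(v/k)&=e^{k-v}-c,\\
X(1+v/k)&=e^{k-v}-c\,(2-v),\\
X(2+v/k)&=e^{k-v}-c\,(3-k-2v+v^2/2).
\end{align*}
The number $v=1-q$ lies in $[0,k]$ and satisfies $1-k-v+v^2/2=0$. Hence
$t_*\le3$ and
\[
X(t_*)=X(t_*-1)=-e^{k-v}J(k),\qquad -e^{kt_*}X(t_*)=e^{3k}J(k).
\]
By (ii), $J(k)>0$, so $\theta<t_*-1$. Since $X$ decreases on $[0,1]$ and
$X(1)=2-e^k\ge0$, we also have $\theta\ge1$. Thus
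$t_*\in[\theta+1,\theta+2]$.

For $d=k$, the expression maximized in \eqref{e:Gamma} equals $-e^{kt}X(t)$
with $t=\theta+1+s$. Its derivative is $ke^{kt}(X(t-1)-X(t))$. On
$[\theta+1,\theta+2]$, the function $X(t-1)$ decreases and $X(t)$ increases,
and they agree at $t_*$. So the maximum is attained at $t_*$.
\end{proof}

The last lemma supplies the unfavorable delays. We call $\tau$ a
\emph{sampled-data delay} if $\tau(t)=t-t_j+\eta_j$ on $[t_j,t_{j+1})$, where
$0=t_0<t_1<\cdots\to\infty$ are update times and $\eta_j\ge0$ are transmission
delays.

\begin{lemma}\label{l:bad}
Suppose that one of the following holds:
\[
\text{(a) }0<k<d;\qquad\text{(b) }k>\kappa,\ d=\kappa;\qquad
\text{(c) }k\ge3/2,\ d>0 .
\]
Then there is a periodic sampled-data delay with values in $[0,1]$ for which
the solution of
\begin{equation}\label{e:scalar}
\dot\xi(t)=-k\xi(t-\tau(t))\quad(t>0),\qquad\xi(t)=1\quad(t\le0)
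\end{equation}
satisfies $\sup_{t\ge0}e^{dt}|\xi(t)|=\infty$.
\end{lemma}

\begin{proof}
We first find a piecewise constant delay and a time $T>0$ such that
\begin{equation}\label{e:once}
e^{dT}|\xi(T)|>1 .
\end{equation}
In case (a) take $\tau\equiv0$. In case (c) take $\tau\equiv1$, for which
$\xi(1+1/k)=1/2-k\le-1$.

In case (b) with $k\le\ln2$, take $\tau=0$ on $[0,1)$ and $\tau=1$ afterwards.
Then $\xi(1+t)=e^{-k}X(t)$ for $t\ge-1$, where $X$ is the solution of
\eqref{e:X} with history $e^{-kt}$. For $T=1+t_*\le4$, Lemma~\ref{l:Gamma}
gives
\[
e^{\kappa T}|\xi(T)|=e^{-(k-\kappa)T}e^{3k}J(k)\ge e^{4\kappa}e^{-k}J(k)
>e^{3\kappa}J(\kappa)=1 .
\]

In case (b) with $k>\ln2$, take $\tau\equiv1$. For $0<\omega<\pi$, the number
$\lambda=-\omega\cot\omega+\mathrm i\omega$ solves $\lambda+ke^{-\lambda}=0$ if
\begin{equation}\label{e:omega}
k=\frac{\omega}{\sin\omega}\,e^{-\omega\cot\omega}.
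\end{equation}
The right side equals $0.66\ldots<\ln2$ at $\omega=\pi/3$ and tends to infinity
as $\omega\to\pi$. So \eqref{e:omega} holds for some $\omega>\pi/3$. As
$\omega\cot\omega$ is decreasing,
$\operatorname{Re}\lambda>-\pi/(3\sqrt3)>-\kappa$. If \eqref{e:once} failed for
every $T$, the Laplace transform $\tilde\xi$ would converge at $\lambda$.
Transforming \eqref{e:scalar} would give
$\lambda(\lambda+ke^{-\lambda})\tilde\xi(\lambda)=\lambda+ke^{-\lambda}-k$,
that is, $0=-k$. This proves \eqref{e:once} in all cases.

We now sample and repeat. With $\sigma(t)=(t-\tau(t))^+$ we have
$\dot\xi(t)=-k\xi(\sigma(t))$. For an integer $n\ge T$, put $t_j=jT/n$ and
\[
\sigma_n(t)=\max\{\sigma(t_j),\,t_{j+1}-1\},\qquad
t\in[t_j,t_{j+1}),\quad0\le j<n .
\]
Then $(t-1)^+\le\sigma_n(t)\le t_j$, and $\sigma_n\to\sigma$ a.e.\ on $[0,T]$.
Extend $\sigma_n$ by $\sigma_n(t+T)=\sigma_n(t)+T$. The function
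$t-\sigma_n(t)$ is a periodic sampled-data delay with values in $[0,1]$. By
Gronwall's inequality, the corresponding solution $\xi_n$ satisfies
\[
|\xi_n(T)-\xi(T)|\le
ke^{kT}\int_0^T|\xi(\sigma_n(t))-\xi(\sigma(t))|\,dt\to0 .
\]
So $\xi_n$ satisfies \eqref{e:once} for large $n$. No period uses a value from
before its own starting time. Hence $\xi_n(lT)=\xi_n(T)^l$ for all integers
$l\ge1$, which proves the claim.
\end{proof}

\section{Problem formulation}\label{s:problem}

Let $N\ge3$ agents $\dot z_i=u_i$ move in $\R^3$, and let $\gamma$ be a closed
$\mathcal C^2$ curve parametrized by $\R/2\pi\Z$. Agent $i$ is to reach
$\gamma(ih)$, where $h=2\pi/N$. We regard the errors
$y(ih,t)=z_i(t)-\gamma(ih)$ as a function on $\Omega=h\Z/2\pi\Z$, and we set
\[
\Delta y(x)=\frac{y(x-h)-2y(x)+y(x+h)}{h^2}.
\]
The PDE model is included as the case $N=\infty$, with $\Omega=\R/2\pi\Z$ and
$\Delta=\partial_x^2$. If the leader has the label $x_0\in\Omega$, the control
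law of \cite{WFSJ} gives
\begin{equation}\label{e:loop}
y_t(x,t)=a\Delta y(x,t)-Ky(x_0,t-\tau(t))\quad(t>0),\qquad
y(\cdot,t)=y_0\quad(t\le0).
\end{equation}
Here $a,K>0$, and $\tau\colon[0,\infty)\to[0,\tau_M]$ is measurable. This
class includes the sampled-data delays bounded by $\tau_M$.

Let $\langle\cdot\rangle$ denote the average over $\Omega$, and let
$\hat v_n=\langle ve^{-\mathrm inx}\rangle$. The index $n$ ranges over $\Z$ if
$N=\infty$ and over $\{0,\dots,N-1\}$ otherwise. The eigenvalues of $-\Delta$
are, respectively,
\[
\mu_n=n^2\qquad\text{and}\qquad\mu_n=(N/\pi)^2\sin^2(\pi n/N).
\]
The smallest nonzero one is $\mu:=\mu_1\in[2/3,1]$, and $\mu=1$ for the PDE.
We use the norm $\nH{v}^2=\sum_n(1+\mu_n)|\hat v_n|^2$. For $N=\infty$ it is
the usual periodic $\calH^1$-norm up to a constant factor. The identity
$\sum_{n=1}^{N-1}\sin^{-2}(\pi n/N)=(N^2-1)/3$ and the Cauchy--Schwarz
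inequality give, for every $N\le\infty$,
\begin{equation}\label{e:sum}
\sum_{n\ne0}\frac1{\mu_n}\le\frac{\pi^2}3,\qquad
\max_\Omega|v-\langle v\rangle|\le\sum_{n\ne0}|\hat v_n|\le2\nH{v}.
\end{equation}
Point evaluation is thus bounded on $\calH^1$. For $y_0\in\calH^1$, Picard
iteration yields a unique mild solution $y\in C([0,\infty);\calH^1)$ of
\eqref{e:loop}.

We say that a rate $\delta>0$ is \emph{guaranteed} if there is $C$ such that
\begin{equation}\label{e:rate}
\nH{y(\cdot,t)}\le Ce^{-\delta t}\nH{y_0},\qquad t\ge0,
\end{equation}
for all $y_0\in\calH^1$ and all measurable delays with values in
$[0,\tau_M]$.\footnote{This is the decay rate of \cite{WFSJ}. The factor
$e^{-2\delta t}$ displayed there is proved for the Lyapunov functional, that
is, for the squared norm.} The problem is to find which rates can be
guaranteed, and by which gains.

\section{Network-based deployment at the optimal rate}\label{s:main}

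Given $K$ and $\tau_M$, we call $\nu>0$ \emph{admissible} if
\begin{equation}\label{e:adm}
\begin{aligned}
&\text{either}&&K\tau_M\le\kappa\ \text{ and }\ \nu=K,\\
&\text{or}&&K\tau_M>\kappa,\quad\nu\tau_M\le\kappa\ \text{ and }\
\Gamma(\nu\tau_M,K\tau_M)\le1 .
\end{aligned}
\end{equation}
An admissible $\nu$ exists whenever $K\tau_M<3/2$. This follows from
\eqref{e:simple} with small $d$, because $\psi(\ell)<1$ for $\ell<3/2$.

The following estimate will be applied to the centroid of the error. We let the
delay depend on $x$, since Section~\ref{s:hetero} needs this.

\begin{lemma}\label{l:mean}
Let $\nu$ be admissible, let $\tau\colon\Omega\times[0,\infty)\to[0,\tau_M]$ be
measurable, and let $f$ be locally integrable. The solution of
\[
\dot m(t)=-K\bigl\langle m(t-\tau(\cdot,t))\bigr\rangle+f(t)\quad(t>0),\qquad
m(t)=m_0\in\R^3\quad(t\le0)
\]
satisfies
\[
|m(t)|\le2e^{-\nu t}|m_0|+2\int_0^te^{-\nu(t-s)}|f(s)|\,ds .
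\]
\end{lemma}

\begin{proof}
By variation of constants \cite[Chapter~6]{HVL},
$m(t)=\xi(t)m_0+\int_0^tG(t,s)f(s)\,ds$. Here $\xi$ solves the scalar
homogeneous equation with history $1$. The function $G(\cdot,s)$ solves it for
$t>s$, with $G(s,s)=1$ and $G(t,s)=0$ for $t<s$.

Take $\bar\tau=\max\{\tau_M,\kappa/K\}$ as the unit of time, and put
$k=K\bar\tau$, $d=\nu\bar\tau$. By \eqref{e:adm} and
Lemma~\ref{l:Gamma}(iii), $d\le\kappa\le k$ and $\Gamma(d,k)\le1$. Consider
$\xi$ and the function $t\mapsto G(s+t,s)$, the latter redefined as $1$ for
$t<0$. At time $t>0$, the derivative of either function is $-k$ times an
average of its values on $[t-1,t]$, where for $t<1$ some values may be replaced
by $0$. So \eqref{e:A} and \eqref{e:B} hold for both signs.
Lemma~\ref{l:key} and $e^d\le e^\kappa<2$ give, in the original time,
$|\xi(t)|\le2e^{-\nu t}$ and $|G(t,s)|\le2e^{-\nu(t-s)}$.
\end{proof}

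We can now state the main theorem.

\begin{theorem}\label{t:main}
Consider \eqref{e:loop} with $3\le N\le\infty$ and $a,K,\tau_M>0$.
\begin{enumerate}
\item[(i)] Let $K\tau_M\le\kappa$. A rate $\delta>0$ is guaranteed if and only
if
\begin{equation}\label{e:cond}
\delta\le\min\{a\mu,\nu\}\quad\text{and}\quad\delta<\max\{a\mu,\nu\}
\end{equation}
with $\nu=K$. These are exactly the rates of the system without delay.
\item[(ii)] Let $K\tau_M>\kappa$. Every guaranteed rate satisfies
$\delta\le a\mu$ and $\delta<\kappa/\tau_M$. Every $\delta>0$ that satisfies
\eqref{e:cond} with an admissible $\nu$ is guaranteed.
\item[(iii)] For every $a>0$, some rate is guaranteed if and only if
$K\tau_M<3/2$.
\item[(iv)] Given $\delta,\tau_M>0$, gains $a,K$ that guarantee the rate
$\delta$ exist if and only if
\[
\delta\tau_M\le\kappa .
\]
In that case one may take $K=\delta$ and any $a>\delta/\mu$. If
$\delta\tau_M=\kappa$, no other gains guarantee $\delta$.
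\end{enumerate}
Under \eqref{e:cond} with an admissible $\nu$, estimate \eqref{e:rate} holds
with
\begin{equation}\label{e:C}
C=3+\frac{4Ke^{a\mu\tau_M}}{\max\{a\mu,\nu\}-\delta}.
\end{equation}
The inequalities $K\tau_M<3/2$ in (iii) and $\delta\tau_M\le\kappa$ in (iv)
remain necessary if \eqref{e:rate} is required only for periodic sampled-data
delays, even with $C$ depending on the delay.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Let $\nu$ be admissible and let \eqref{e:cond} hold. Write
$y=m+w$ with $m=\langle y\rangle$. The broadcast term does not depend on $x$,
so
\[
w_t=a\Delta w,\qquad\dot m(t)=-Km(t-\tau(t))+f(t),\qquad
f(t)=-Kw(x_0,t-\tau(t)).
\]
Hence $\nH{w(\cdot,t)}\le e^{-a\mu t}\nH{y_0}$, and this also holds for $t<0$.
By \eqref{e:sum},
\[
|f(t)|\le2Ke^{a\mu\tau_M}e^{-a\mu t}\nH{y_0}.
\]
Condition \eqref{e:cond} implies
\[
\int_0^te^{-\nu(t-s)}e^{-a\mu s}\,ds
\le\frac{e^{-\delta t}}{\max\{a\mu,\nu\}-\delta}.
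\]
Lemma~\ref{l:mean} and $\nH y\le|m|+\nH w$ now give \eqref{e:rate} with the
constant \eqref{e:C}.

\emph{Necessity.} Let $\delta$ be guaranteed, and fix $v\in\R^3\setminus\{0\}$.
We use three families of solutions.

First, the initial state $y_0=\sin(x-x_0)v$ is nonzero because $N\ge3$, and it
vanishes at the leader. For every delay the solution is $e^{-a\mu t}y_0$. Thus
$\delta\le a\mu$.

Second, the constant initial state $y_0=v$ gives $y=\xi(t/\tau_M)v$, where
$\xi$ solves \eqref{e:scalar} with $k=K\tau_M$ and the rescaled delay. The
three cases of Lemma~\ref{l:bad} yield
\begin{equation}\label{e:nec}
\delta\le K,\qquad K\tau_M>\kappa\ \Rightarrow\ \delta\tau_M<\kappa,\qquad
K\tau_M<3/2 .
\end{equation}

Third, if $a\mu=K$ and $\tau\equiv0$, then
$y=e^{-Kt}(\cos(x-x_0)-Kt)v$ is a solution. This excludes $\delta=a\mu=K$.

Statements (i)--(iii) follow. In (i), the delay $\tau\equiv0$ alone already
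forces \eqref{e:cond}, so the rates are those of the system without delay. The
first two relations in \eqref{e:nec} give $\delta\tau_M\le\kappa$ for every
$K$, with equality only if $K=\delta$. Together with (i), this proves (iv). The
last assertion holds because Lemma~\ref{l:bad} refutes each violation of
\eqref{e:nec} by a single periodic sampled-data delay.
\end{proof}

Part (iii) is the classical $3/2$ theorem transferred to \eqref{e:loop}. The
new content lies in (i), (ii) and (iv).

We next compare Theorem~\ref{t:main} with \cite[Theorem~4]{WFSJ}. That theorem
concerns $N=\infty$. For $0<\delta_1<2\delta_0$ it certifies the rate $\delta$
defined by $2\delta=2\delta_0-\delta_1e^{2\delta\tau_M}$, provided that certain
LMIs in positive scalars $p_1,p_2,p_3,r,g,s$ are feasible. One of them is
$\Phi\le0$, where, with $E=e^{-2\delta_0\tau_M}$, the leading $4\times4$ block
of the symmetric matrix $\Phi$ is
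\[
\Phi_0=\begin{bmatrix}
g+2\delta_0p_1-Er&p_1-p_2&Es&-p_2K+E(r-s)\\
*&\tau_M^2r-2p_3&0&-p_3K\\
*&*&-E(g+r)&E(r-s)\\
*&*&*&-2E(r-s)-\delta_1p_1
\end{bmatrix}.
\]

\begin{proposition}\label{p:LMI}
Suppose that the LMIs of \cite[Theorem~4]{WFSJ} certify the rate $\delta$ for
some $a,K,\tau_M>0$. Then $\delta\tau_M<1/2$. Moreover, \eqref{e:cond} holds
with $\mu=1$ and an admissible $\nu$, for the same $a,K,\tau_M$.
\end{proposition}

\begin{proof}
The certified estimate holds in particular for $\tau\equiv0$. As shown above,
this gives $\delta\le\min\{a,K\}$ and $\delta<\max\{a,K\}$. Put
$d=\delta\tau_M$ and $k=K\tau_M$, so that $d\le k$. Choose $\chi\in\mathbb C$
with $|\chi|=e^d$ and $\operatorname{Re}\chi=d/k$. For
$\varphi=(1,-K\chi,\chi,\chi)^\top$ we obtain
\[
0\ge\varphi^*\Phi_0\varphi
=p_1\bigl(2\delta_0-2K\operatorname{Re}\chi-\delta_1|\chi|^2\bigr)
+g\bigl(1-E|\chi|^2\bigr)+r\bigl(k^2|\chi|^2-E|1-\chi|^2\bigr).
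\]
The first bracket vanishes. The second is nonnegative because $E\le e^{-2d}$.
So the third is nonpositive, which implies
\begin{equation}\label{e:LMInec}
k^2e^{4d}+2d/k\le1+e^{2d}.
\end{equation}
Suppose $d\ge1/2$. Then $d^2e^{4d}>1$, so the left side of \eqref{e:LMInec}
increases in $k$ for $k\ge d$. Setting $k=d$ gives
$\frac14e^{4d}+1\le e^{2d}$, that is, $e^{2d}=2$. This contradicts $d\ge1/2$.
Hence $d<1/2$.

If $k\le\kappa$, then \eqref{e:cond} holds with $\nu=K$. Let $k>\kappa$.
Inequality \eqref{e:LMInec} gives $k\le\sqrt2e^{-d}$. Substituting this into
the term $2d/k$, we get
\[
\tfrac12k^2e^{7d/2}\le e^{d/2}\bigl(\cosh d-d/\sqrt2\bigr)<1 .
\]
The last inequality holds because $\cosh d-d/\sqrt2-e^{-d/2}$ is convex for
$d\ge0$, vanishes at $0$, and equals $-0.004\ldots$ at $1/2$. By
\eqref{e:simple}, every $\nu$ slightly larger than $\delta$ is admissible, and
\eqref{e:cond} holds for such $\nu$.
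\end{proof}

\begin{remark}\label{r:scope}
The bound $\delta\tau_M\le\kappa$ comes from rigid translations of the
formation. It therefore persists if the ring is replaced by another graph, or
if each agent listens to one of several leaders with the same gain $K$. It also
persists for a matrix gain $K\in\R^{3\times3}$, since such a matrix has a real
eigenvector. It is not claimed for dynamic or time-varying controllers; see
\cite{ZFW} for a different kind of design for integrators with unknown delays.
\end{remark}

\begin{remark}\label{r:order}
For $\kappa<k\le\ln2$, the schedule in Lemma~\ref{l:bad}(b) applies an older
sample after a newer one. Suppose that the protocol forbids this, so that
$t-\tau(t)$ is nondecreasing. Then the supremum of the achievable values of
$\delta\tau_M$ lies in $[\kappa,0.634]$. The lower bound is
Theorem~\ref{t:main}. For the upper bound, let $d>0.634$. If $k<d$, then
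$\tau\equiv0$ gives \eqref{e:once}. If $k\ge d$, note that at $\omega=1.011$
both $\omega\cot\omega$ and the right side of \eqref{e:omega} are below
$0.634$. The Laplace transform argument then gives \eqref{e:once} for
$\tau\equiv1$. For these two constant delays the functions $\sigma_n$ are
nondecreasing. Thus discarding outdated packets improves the optimal rate by
less than one percent.
\end{remark}

\section{Deployment under agent-dependent delays}\label{s:hetero}

If the broadcast reaches the agents at different times, it also deforms the
formation, and $w$ is no longer independent of $m$. Allowing in addition a
nonlinear perturbation, we consider
\begin{equation}\label{e:hetero}
y_t(x,t)=a\Delta y(x,t)-Ky(x_0,t-\tau(x,t))+F(x,t,y(x,t)),
\end{equation}
with $y(\cdot,t)=y_0\in\calH^1$ for $t\le0$. The functions
$\tau\colon\Omega\times[0,\infty)\to[0,\tau_M]$ and $F$ are measurable,
$F(x,t,0)=0$, and $F$ is Lipschitz in its last argument with constant $L\ge0$.
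The semigroup $e^{at\Delta}$ maps $\mathcal L_2$ to $\calH^1$ with norm
$O(1+t^{-1/2})$. So Picard iteration again gives a unique mild solution in
$C([0,\infty);\calH^1)$.

\begin{theorem}\label{t:hetero}
Let $3\le N\le\infty$, let $\nu$ be admissible, and let $0<\delta<\nu-2L$. Put
$B=Ke^{\delta\tau_M}$. If
\begin{equation}\label{e:abound}
a>\frac{3\delta}2+\frac{\pi^2}3\,
\frac{(B+L)(\nu-\delta+2B)}{\nu-\delta-2L},
\end{equation}
then the solutions of \eqref{e:hetero} satisfy \eqref{e:rate} with a constant
$C$ that depends only on $a,K,\tau_M,\nu,\delta,L$.

In particular, for $F=0$ and agent-dependent delays, every rate
$\delta<\kappa/\tau_M$ is achieved with $K=\kappa/\tau_M$ and a gain $a$
independent of $N$. No rate $\delta>\kappa/\tau_M$ is achieved by any gains.
\end{theorem}

\begin{proof}
Write $y=m+w$ as before. Fix $T>0$ and put
\[
M=\max_{0\le t\le T}e^{\delta t}|m(t)|,\qquad
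W=\max_{0\le t\le T}\max_{x\in\Omega}e^{\delta t}|w(x,t)|,\qquad S=M+W .
\]
The average $m$ satisfies the equation of Lemma~\ref{l:mean} with
$f=\langle F-Kw(x_0,t-\tau(\cdot,t))\rangle$. On $[0,T]$ we have
$|f(t)|\le(BW+LS)e^{-\delta t}$. Therefore
\begin{equation}\label{e:M}
M\le2\nH{y_0}+\frac{2(BW+LS)}{\nu-\delta}.
\end{equation}
The sum of the last two terms in \eqref{e:hetero} is bounded by
$(B+L)Se^{-\delta t}$, and so is each of its Fourier coefficients. Let
$a_0=a-3\delta/2$. For $n\ne0$ we have $\mu_n\ge2/3$, hence
$a\mu_n-\delta\ge a_0\mu_n$ and
\begin{equation}\label{e:modes}
e^{\delta t}|\hat y_n(t)|\le|\hat y_n(0)|+\frac{(B+L)S}{a_0\mu_n},
\qquad0\le t\le T .
\end{equation}
Summing over $n\ne0$ and using \eqref{e:sum}, we get
$W\le2\nH{y_0}+\pi^2(B+L)S/(3a_0)$. Combined with \eqref{e:M}, this gives
\[
\Bigl[\nu-\delta-2L-\frac{\pi^2}{3a_0}(B+L)(\nu-\delta+2B)\Bigr]S
\le4(\nu-\delta+B)\nH{y_0}.
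\]
The bracket is positive by \eqref{e:abound}. So $S\le C_1\nH{y_0}$, with $C_1$
independent of $T$, $N$ and the delays.

Finally, $\sum_{n\ne0}(1+\mu_n)\mu_n^{-2}\le\frac52\cdot\frac{\pi^2}3<9$. Thus
\eqref{e:modes} yields
\[
e^{\delta t}\nH{y(\cdot,t)}\le M+\nH{y_0}+3(B+L)S/a_0 ,
\]
which proves \eqref{e:rate}. For the last two assertions, take $L=0$ and
$\nu=K=\kappa/\tau_M$, and note that the common delays of
Theorem~\ref{t:main}(iv) are a special case of agent-dependent delays.
\end{proof}

\section{Numerical example}\label{s:example}

The example in \cite{WFSJ} has $N=45$, $a=10$ and $K=1$, and the rate
$\delta=0.6$ is certified there for $\tau_M=0.01$. The figures below are
evaluations of our formulas. For $N=45$ we have $\mu\approx0.998$.

With the same gains, Theorem~\ref{t:main} shows that the largest guaranteed
rate is exactly $1$ for every $\tau_M\le\kappa\approx0.629$. Exponential
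stability is guaranteed exactly when $\tau_M<1.5$.

If only the rate $0.6$ is required, the gains $K=0.6$ and $a=0.61$ provide it
for every $\tau_M\le\kappa/0.6\approx1.048$. No gains provide it for a larger
delay bound. By Proposition~\ref{p:LMI}, no tuning of the LMIs certifies this
rate for $\tau_M\ge5/6$.

For agent-dependent delays with $\tau_M=0.6$, $K=1$, $L=0$ and $\delta=0.6$,
the right side of \eqref{e:abound} is about $39.4$. So $a=40$ provides the rate
$0.6$ for every $N\ge3$.

\section{Conclusion}\label{s:conclusion}

For deployment onto a closed curve under proportional feedback of the leader's
error, with a common delay varying arbitrarily in $[0,\tau_M]$, the best
guaranteed decay rate is exactly $\kappa/\tau_M$. It is attained by
$K=\kappa/\tau_M$, with no more diffusion than is needed without delay. The
same number is the supremum of the achievable rates under agent-dependent
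delays.

Three questions are not settled here. They are the exact rate for the
non-optimal gains $\kappa<K\tau_M<3/2$, the exact constant in
Remark~\ref{r:order}, and whether the rate $\kappa/\tau_M$ itself is attained
under agent-dependent delays.

\end{document}
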